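# Cramér-Type Moderate Deviations for Semidefinite Programming with a Covariance Perturbation, without Nondegeneracy or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a semidefinite program of fixed matrix size, with nonzero cost vector and finite optimal value, in which a covariance matrix is replaced by the sample covariance. The observations are sub-Gaussian, and both their covariance and the asymptotic covariance of the sample covariance are nonsingular. We study a studentized statistic for the optimal value that is corrected for curvature. Its upper tail at $x\ge0$ is at most the normal tail times $1+O((x^2+\log N)^{3/2}/\sqrt N)$ for $x=o(N^{1/6})$, uniformly over all such programs. For each fixed program and law, the ratio of the two tails tends to one in this range if and only if $x=o(N^\kappa)$, where $\kappa$ is a positive rational number or infinity. The exponent can be arbitrarily small, and it imposes no restriction under strict complementarity. We also obtain confidence limits and a law of the iterated logarithm, and apply the results to factor analysis.

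**Keywords:** Confidence limits, degeneracy, minimum trace factor analysis, moderate deviations, semialgebraic sets, semidefinite programming.

## 1 Introduction

Write $\mathbb S^p$ for the symmetric $p\times p$ matrices, and let $\Sigma_0$ be the covariance matrix of a random vector $Y\in\mathbb R^p$. Given $A_1,\dots,A_n\in\mathbb S^p$ and $c\in\mathbb R^n$, consider the semidefinite program (SDP)

$$\min_{\mathbf x\in\mathbb R^n}c^T\mathbf x\quad\text{subject to }\Sigma_0+\mathcal A(\mathbf x)\succcurlyeq0,\qquad \mathcal A(\mathbf x)=\sum_{i=1}^n\mathbf x_iA_i.\tag{1.1}$$

Its optimal value $\vartheta^*$ is estimated by the value $\hat\vartheta_N$ of the same program with $\Sigma_0$ replaced by

$$S=\frac1{N-1}\sum_{i=1}^N(Y_i-\bar Y)(Y_i-\bar Y)^T,$$

where $Y_1,\dots,Y_N$ are independent copies of $Y$ with average $\bar Y$.

Shapiro ([13]) obtained the limit law of $\hat\vartheta_N$. With confidence intervals and tests in view, Gao and Yiu ([8]) studied the relative error of the normal approximation at deviations $o(N^{1/6})$, and proved a law of the iterated logarithm. These two results assume a unique solution, nondegeneracy and strict complementarity. Such conditions concern the unknown matrix $\Sigma_0$. They also fail in the main example, a factor model with few factors (see Section 3). There the estimator is known to be severely biased, and the bias formula of Shapiro and ten Berge ([14]) requires the rank to be at least the Ledermann bound.

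First order inference in irregular problems can be based on estimates of the active constraints or of a directional derivative, which need tuning sequences (see [4], [7]). A second approach is to condition on the observed geometry. Al Mohamad et al. ([3]) did so for polyhedral cones, and Cox and Shi ([5]) for polyhedra, where they also proved uniform asymptotic validity at a fixed level. For curved sets, Taylor, Loftus and Tibshirani ([16]) derived an exact Kac–Rice pivot for a global null hypothesis, with Gaussian data of known covariance.

In this paper, we prove a Cramér-type theorem that needs none of the three regularity conditions. It concerns a statistic $R_N(t)$ for the hypothesis $\vartheta^*\le t$, which has no tuning parameter. We assume that $c\neq0$, that $\vartheta^*$ is finite, and that $Y$ satisfies the sub-Gaussian and nonsingularity condition (A0) below. Put

$$\Delta_N(x)=\frac{(x^2+\log N)^{3/2}}{\sqrt N}.$$

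We show that for $x\ge0$ with $\Delta_N(x)\le1/K$,

$$\frac{P(R_N(\vartheta^*)>x)}{1-\Phi(x)}\le1+K\Delta_N(x).\tag{1.2}$$

Here $K$ depends only on $p$ and the constant in (A0), and not on $n$, $\mathcal A$, $c$ or $\Sigma_0$. Moreover, for each fixed program and law of $Y$ there is $\kappa\in(0,\infty]$, rational if finite, such that for $0\le x_N=o(N^{1/6})$,

$$\frac{P(R_N(\vartheta^*)>x_N)}{1-\Phi(x_N)}\to1\quad\text{if and only if}\quad x_N=o(N^\kappa).\tag{1.3}$$

Thus normal critical values are asymptotically exact for every such program, and the range in which they are exact is determined. Under strict complementarity alone, the ratio is $1+O(\Delta_N(x))$.

The statistic is the Kac–Rice pivot of [16], written for a convex hypothesis. For a polyhedron it gives, almost everywhere, the refined test of [5]. The conditioning argument for Gaussian data (Lemma 2.1) follows those papers. Our contribution is the passage to non-Gaussian data and an estimated covariance with a small *relative* error, together with (1.3). The difficulty is that the statistic is discontinuous, and its rejection region may have arbitrarily thin parts. The key step, Lemma 2.2, bounds the Gaussian measure of a neighborhood of the boundary of this region as if it were the boundary of a half-space.

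Section 2 contains the main results and their proofs, and Section 3 treats factor analysis. Facts on projections and definable sets are collected in Appendix A.

We use the following notation. The space $\mathbb S^p$ has dimension $d=p(p+1)/2$ and inner product $A\bullet B=\operatorname{tr}(AB)$, and is identified with $\mathbb R^d$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The vector $G$ is standard Gaussian in $\mathbb R^d$, its law is $\gamma$, and $\chi_d=|G|$. Closed balls are written $\mathbb B(z,\rho)$, $A^\delta$ is the open $\delta$-neighborhood of $A$, and $\mathcal H^k$ is Hausdorff measure. The constant $K$ may change from line to line.

## 2 Asymptotic behaviors

We use two conditions.

**(A0).** $\Sigma_0$ is positive definite, and for some $\epsilon_0>0$ the vector $\tilde Y=\Sigma_0^{-1/2}(Y-EY)$ satisfies

$$E\exp\{\epsilon_0|\tilde Y|^2\}\le2,\qquad \operatorname{Var}(\tilde Y^TH\tilde Y)\ge\epsilon_0\,H\bullet H\quad\text{for all }H\in\mathbb S^p.$$

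**(A1).** $c\ne0$ and $\vartheta^*$ is finite.

Condition (A0) adds two nonsingularity requirements to the moment condition of [8]. All nonsingular normal laws on $\mathbb R^p$ satisfy it with one $\epsilon_0$, and discrete laws are allowed.

Define

$$D=\{\Lambda\succcurlyeq0:\Lambda\bullet A_i=c_i,\ i\le n\},\qquad \vartheta(\Sigma)=\sup_{\Lambda\in D}(-\Lambda\bullet\Sigma),\qquad C_t=\{\Sigma:\vartheta(\Sigma)\le t\}.$$

If $\Sigma$ is positive definite, then $\mathbf x=0$ is a Slater point, so $\vartheta(\Sigma)$ is the value of the program at $\Sigma$. Under (A0) and (A1), the set $\mathrm{Sol}(D)$ of maximizers at $\Sigma_0$ is nonempty, and $0\notin D$.

Call a set *admissible* if it is closed and convex, has nonempty interior, and is not the whole space. Since $\vartheta(\Sigma+\mathcal A(\mathbf x))=\vartheta(\Sigma)-c^T\mathbf x$, and $\vartheta$ is nonincreasing in the semidefinite order, each $C_t$ is admissible and $\Sigma_0\in\partial C_{\vartheta^*}$. At most $d$ equations are needed to describe $D$. Hence, for given $p$, the sets $C_t$ of all programs form one semialgebraic family.

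We now define the statistic. Let $C$ be admissible in a Euclidean space of dimension $d$, with metric projection $\Pi$. For $z\notin C$ put

$$y=\Pi(z),\qquad r=|z-y|,\qquad u=(z-y)/r.$$

If $\Pi$ has a derivative $J$ at $z$, let $j_1,\dots,j_{d-1}\in[0,1]$ be the eigenvalues of $J$ on $u^\perp$, and set

$$q_z(s)=\prod_{i=1}^{d-1}\Big(j_i+(1-j_i)\frac sr\Big),\qquad \tau_z=\sup\{\sigma\ge0:\mathbb B(y-\sigma u,\sigma)\subset C\}.\tag{2.1}$$

Otherwise set $q_z(s)=(s/r)^{d-1}$ and $\tau_z=0$. By Proposition A.1, every factor of $q_z$ is positive on $(-\tau_z,\infty)$. Let $\nu_z$ be the probability measure on this interval with density proportional to $q_z\varphi$, and define

$$\pi_C(z)=\nu_z([r,\infty))=\frac{\int_r^\infty q_z\varphi}{\int_{-\tau_z}^\infty q_z\varphi}\quad(z\notin C),\qquad \pi_C(z)=1\quad(z\in C).\tag{2.2}$$

Let $\Gamma$ be the symmetric operator on $\mathbb S^p$ with $H\bullet\Gamma H=\operatorname{Var}((Y-EY)^TH(Y-EY))$. Define $\hat\Gamma$ by letting $H\bullet\hat\Gamma H$ be the empirical variance, with divisor $N$, of the numbers $(Y_i-\bar Y)^TH(Y_i-\bar Y)$. Compute $\pi_C(S)$ in the norm

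$$|H|_N^2=N\,H\bullet\hat\Gamma^{-1}H,$$

and put

$$R_N(C)=\Phi^{-1}(1-\pi_C(S)),\qquad R_N(t)=R_N(C_t).$$

If $\hat\Gamma$ is singular, put $R_N(C)=-\infty$.

### 2.1 Gaussian estimates

In this subsection $C\subset\mathbb R^d$ is admissible, $0\in C$, and $U_\alpha=\{z:\pi_C(z)<\alpha\}$.

The function $q_z1_{(-\tau_z,\infty)}$ is nondecreasing, and $q_z(s)/s^{d-1}$ is nonincreasing on $(0,\infty)$. So $\nu_z$ lies between $\mathcal N(0,1)$ and the law of $\chi_d$ in the likelihood ratio order. In particular,

$$1-\Phi(r)\le\pi_C(z)\le P(\chi_d\ge r).\tag{2.3}$$

For $x\ge0$, define $\bar x$ by $P(\chi_d\ge\bar x)=1-\Phi(x)$. Since $P(\chi_d\le2\sqrt d)\ge1/2$, the Gaussian isoperimetric inequality gives

$$x\le\bar x\le x+2\sqrt d.\tag{2.4}$$

If $z\notin\partial C$ has a unique nearest point $y$ in $\partial C$, let $u$ be the outer unit normal at $y$ parallel to $z-y$, and put

$$b_C(z)=\langle y,u\rangle\ge0.$$

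At all other points put $b_C(z)=0$.

**Lemma 2.1.** *Let $x\ge0$, $\alpha=1-\Phi(x)$ and $b=b_C(G)$. Then*

$$E\exp\{-(x+3\sqrt d)b-b^2/2\}\le\frac{\gamma(U_\alpha)}\alpha\le E\exp\{-(x-\sqrt d)_+b\}.\tag{2.5}$$

*Moreover, $\gamma(U_{\alpha_2}\setminus U_{\alpha_1})\le4(\alpha_2-\alpha_1)$ for $0<\alpha_1\le\alpha_2\le3/4$.*

*Proof.* Let $M$ be the $C^1$ hypersurface $\{\operatorname{dist}(\cdot,C)=1\}$. For $w\in M$ write $y=\Pi(w)$, $u=w-y$ and $F(w,s)=y+su$. The map $F$ is locally Lipschitz on $M\times\mathbb R$. By Rademacher's theorem and Proposition A.1(2), the points outside $C$ where $\Pi$ is not differentiable form a null union of normal rays. Hence $\Pi$ is differentiable on a subset $M'$ of full measure in $M$. Let

$$\Omega=\{(w,s):w\in M',\ s>-\tau_w,\ s\ne0\}.$$

The map $F$ is injective on $\Omega$. Indeed, for $s>0$ the projection of $F(w,s)$ is $y$. For $-\tau_w<s<0$, the ball $\mathbb B(F(w,s),|s|)$ lies in a larger inscribed ball and touches its boundary only at $y$. So $y$ is the unique nearest point of $\partial C$.

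The image $F(\Omega)$ has full measure. To see this, note that an interior point of $C$ is the center of an inscribed ball touching $\partial C$. It therefore equals $F(w,s)$ with $w\notin M'$ or $s\ge-\tau_w$. The sets $\{w\notin M'\}$ and $\{s=-\tau_w\}$ are null in $M\times\mathbb R$, and so are their images.

The derivative of $F$ acts as $J+s(I-J)$ on $u^\perp$, and $\partial_sF=u$. Its Jacobian on $\Omega$ is thus $q_w(s)$. Write $G=F(w,s)$. Since $|G|^2=|y|^2+2bs+s^2$, the area formula shows that the conditional law of $s$ given $w$ is proportional to $e^{-bs}\nu_w(ds)$.

Let $a=a_w(\alpha)$ be the upper $\alpha$-quantile of $\nu_w$, so that $x\le a\le\bar x$. The measure $\nu_z$ is constant along each ray by Proposition A.1(2). Therefore

$$\frac{P(G\in U_\alpha\mid w)}\alpha=\frac{E_{\nu_w}(e^{-bs}\mid s>a)}{E_{\nu_w}(e^{-bs})}\le1.$$

By the stochastic ordering and Jensen's inequality, the denominator lies between $e^{-b\sqrt d}$ and $e^{b^2/2}$. The numerator is at most $e^{-bx}$. The density of $\chi_d$ is log-concave, so

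$$E_{\nu_w}(s\mid s>a)\le E(\chi_d\mid\chi_d>a)\le a+E\chi_d\le x+3\sqrt d.$$

Hence the numerator is at least $e^{-b(x+3\sqrt d)}$. This proves (2.5).

Finally, put $a_i=a_w(\alpha_i)$. The event $G\in U_{\alpha_2}\setminus U_{\alpha_1}$ implies $a_2<s\le a_1$, which has conditional probability at most

$$\frac{(\alpha_2-\alpha_1)e^{-ba_2}}{(1-\alpha_2)e^{-ba_2}}\le4(\alpha_2-\alpha_1).\qquad\square$$

**Lemma 2.2.** *Let $C$ belong to a semialgebraic family $\mathcal C$ of admissible sets. Let $0<\alpha\le3/4$, $x=\max\{0,\Phi^{-1}(1-\alpha)\}$ and $0<\delta\le1/(1+x)$. Then*

$$\gamma\big((\partial U_\alpha)^\delta\big)\le K\delta(1+x)\alpha,$$

*where $K$ depends only on $\mathcal C$.*

*Proof.* All sets below belong to definable families determined by $\mathcal C$, so the constants from Proposition A.2 are uniform. Put

$$\omega(z)=\exp\{-|z|^2/2+(1+\sqrt d)\delta|z|\}.$$

This bounds the Gaussian density on $\mathbb B(z,(1+\sqrt d)\delta)$.

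*Step 1.* We show that if $V\subset U_\alpha$ belongs to a fixed definable family and $\dim V\le k\le d-1$, then

$$\int_V\omega\,d\mathcal H^k\le K(1+x)\alpha.\tag{2.6}$$

By Proposition A.2(1), summation over spherical shells bounds the integral by $K$. This suffices for $x\le2$, so let $x>2$.

The set $V\cap\{r>\bar x\}$ lies outside $\mathbb B(0,\bar x)$, because $0\in C$. Its contribution is at most

$$K\sum_{i\ge0}(\bar x+i+1)^{d-1}e^{-(\bar x+i)^2/2+K(i+1)}\le K\bar x^{d-1}e^{-\bar x^2/2}\le K\bar x\,P(\chi_d\ge\bar x)\le Kx\alpha.$$

Now let $V_1=V\cap\{r\le\bar x\}$. On $V_1$ we have $r>x$ by (2.3). Also $\Pi$ is differentiable at every point of $V_1$, since otherwise $\pi_C=P(\chi_d\ge r)\ge\alpha$. Consider

$$\Theta(z)=z-(x-1)u=y+\sigma u,\qquad\sigma=r-x+1.$$

This map is injective and locally Lipschitz on $\{r>x\}$, and $1\le\sigma\le1+2\sqrt d$ on $V_1$. Its derivative fixes $u$ and equals $J+(\sigma/r)(I-J)$ on $u^\perp$. So the derivative is symmetric, has eigenvalues in $(0,1]$, and has determinant $q_z(\sigma)$. Consequently its Jacobian on every $k$-dimensional subspace is at least $q_z(\sigma)$.

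The polynomial $q_z$ has nonnegative coefficients and $q_z(r)=1$. Thus the numerator in (2.2) is at least $1-\Phi(r)$, and the denominator is at most

$$2\int_0^\infty q_z\varphi\le Kq_z(1)\le Kq_z(\sigma).$$

The inequality $\pi_C(z)<\alpha$ now gives $e^{-r^2/2}\le Kx\alpha\,q_z(\sigma)$. Since $|z|^2\ge|y|^2+r^2$ and $\delta r\le K$, we obtain on $V_1$

$$\omega(z)\le Ke^{-|y|^2/4}e^{-r^2/2}\le Kx\alpha\,q_z(\sigma)\,e^{-|\Theta(z)|^2/8}.$$

Apply the area formula, and then Proposition A.2(1) to $\Theta(V_1)$:

$$\int_{V_1}\omega\,d\mathcal H^k\le Kx\alpha\int_{\Theta(V_1)}e^{-|v|^2/8}\,d\mathcal H^k(v)\le Kx\alpha.$$

This proves (2.6).

*Step 2.* Let $A\subset U_\alpha$ belong to a fixed definable family and have empty interior. We show that

$$\gamma(A^\delta)\le K\delta(1+x)\alpha.\tag{2.7}$$

The argument is a weighted form of the cube counting used for Vitushkin variations (cf. [18]). For each proper subset $\mathcal I$ of $\{1,\dots,d\}$, take $V_{\mathcal I}\subset A$ from Proposition A.2(2). Consider the grid $\delta(\mathbb Z^d+\theta)$, with $\theta$ uniform on $[0,1]^d$. Since $A$ is null, almost surely it contains no vertex.

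If a closed grid cube meets $A$, choose a face of least dimension that meets $A$; this may be the cube itself. Its affine hull is obtained by fixing the coordinates in some proper subset $\mathcal I$ at grid values. The set $A$ misses the relative boundary of the face. So the face contains a whole connected component of the intersection of $A$ with this hull, and hence a point of $V_{\mathcal I}$. It follows that

$$\gamma(A^\delta)\le K\delta^d\sum_{\mathcal I}\ \sum_{z\in V_{\mathcal I}:\ z_{\mathcal I}\in\delta(\mathbb Z^{\mathcal I}+\theta_{\mathcal I})}\omega(z).$$

Average over $\theta$. Coordinate projections are 1-Lipschitz, so the area formula gives

$$\gamma(A^\delta)\le K\sum_{\mathcal I}\delta^{d-|\mathcal I|}\int_{V_{\mathcal I}}\omega\,d\mathcal H^{|\mathcal I|}.$$

Together with (2.6), this proves (2.7).

*Step 3.* For $\eta>0$ let $A_\eta=\{z\in U_\alpha:\operatorname{dist}(z,U_\alpha^c)\in\{0,\eta\}\}$. It is a union of two definable sets with empty interior, so (2.7) applies uniformly in $\eta$.

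Let $z_0\in\partial U_\alpha$, and take $z_1\in U_\alpha$ arbitrarily close to $z_0$. For all small $\eta$ the segment $[z_0,z_1]$ meets $A_\eta$, either at $z_1$ or by the intermediate value theorem. Hence every point of $(\partial U_\alpha)^\delta$ belongs to $A_\eta^\delta$ for all small $\eta$. Fatou's lemma completes the proof. $\square$

The next lemma handles studentization. Although $\pi_C(z)$ is discontinuous in the metric, a change of metric can be offset by a small displacement of $z$.

**Lemma 2.3.** *There is $K=K(d)$ with the following property. Let $e^{-\varepsilon}I\preccurlyeq B\preccurlyeq e^\varepsilon I$ with $\varepsilon\le1/K$, and let $\pi_C^B$ be computed in the inner product $\langle\cdot,B^{-1}\cdot\rangle$. For every $z$ there is $z'$ such that*

$$|z-z'|\le K\varepsilon|z|,\qquad|\log\pi_C^B(z)-\log\pi_C(z')|\le K\varepsilon(1+|z|^2).$$

*Proof.* For $z\in C$ take $z'=z$. Otherwise write $z=y+Bv$, where $y$ is the projection in the new metric, and take $z'=y+v$. Then $\Pi(z')=y$. Let $r,q,\tau$ refer to $z'$ in the standard metric, and $r^B,q^B,\tau^B$ to $z$ in the new one. We have $r=|v|$ and $r^B=\langle v,Bv\rangle^{1/2}$. Hence $|\log(r^B/r)|\le\varepsilon/2$ and $r\le K|z|$, which gives the first bound.

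By Proposition A.1(2), the two projections are either both differentiable or both nondifferentiable at these points. In the first case, rescale $q^B$ by a positive constant and use (A.1). The principal minors of $B$ lie in $[e^{-d\varepsilon},e^{d\varepsilon}]$, so corresponding coefficients of $q^B$ and $q$ agree up to factors $e^{\pm K\varepsilon}$. Thus

$$|q^B(s)-q(s)|\le K\varepsilon\,q(|s|),\qquad s\in\mathbb R.\tag{2.8}$$

In the new metric, the tangent ball of radius $\sigma$ at $y$ is

$$\{y+w:\langle w,B^{-1}w\rangle+2(\sigma/r^B)\langle w,v\rangle\le0\}.$$

Comparing this with the case $B=I$ gives $e^{-2\varepsilon}\tau\le\tau^B\le e^{2\varepsilon}\tau$. In the nondifferentiable case both conclusions are trivial.

The integral of $q\varphi$ between $\tau$ and $\tau^B$ is at most

$$2\varepsilon\sup_{s>0}sq(s)\varphi(s)\le K\varepsilon\int_0^\infty q\varphi,$$

as one checks for each monomial. With (2.8), this shows that the ratio of the denominators in (2.2) is $1+O(\varepsilon)$. Since $q$ is nondecreasing on $(0,\infty)$,

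$$\frac{q(s)\varphi(s)}{\int_s^\infty q\varphi}\le\frac{\varphi(s)}{1-\Phi(s)}\le1+s,\qquad s>0.$$

So the logarithms of the numerators differ by at most $K\varepsilon(1+r^2)$. $\square$

### 2.2 Cramér-type moderate deviations

We need two known inequalities.

**Lemma 2.4** (Zaitsev; a special case of Theorem 1.1 in [19]). *Let $\xi_i$ be independent and identically distributed in $\mathbb R^d$, with mean zero, identity covariance and $Ee^{a|\xi_1|}\le2$ for some $a>0$. Put $T^0=N^{-1/2}\sum_{i\le N}\xi_i$. There is $K=K(a,d)$ such that for every Borel set $A$ and $\delta>0$,*

$$\max\{P(T^0\in A)-\gamma(A^\delta),\ \gamma(A)-P(T^0\in A^\delta)\}\le Ke^{-\delta\sqrt N/K}.$$

**Lemma 2.5** (cf. Theorem 3.1 in [10]). *Let $\zeta_i$ be independent and identically distributed real variables with $E\exp\{a|\zeta_1|^{1/2}\}\le2$ for some $a>0$. There is $K=K(a)$ such that for $L\ge1$,*

$$P\left(\Big|\frac1N\sum_{i=1}^N\zeta_i-E\zeta_1\Big|>K\Big(\sqrt{\frac LN}+\frac{L^2}N\Big)\right)\le2e^{-L}.$$

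For an admissible set $C\subset\mathbb S^p$ containing $\Sigma_0$, put

$$\tilde C=\Gamma^{-1/2}(C-\Sigma_0),\qquad b_N=b_{\sqrt N\tilde C}(G).$$

**Theorem 2.1.** *Let (A0) hold. Let $C$ belong to a semialgebraic family $\mathcal C$ of admissible sets, and let $\Sigma_0\in C$. There is $K=K(p,\epsilon_0,\mathcal C)$ such that for $N\ge3$ and $x\ge0$ with $\Delta_N(x)\le1/K$,*

$$Ee^{-(x+3\sqrt d)b_N-b_N^2/2}-K\Delta_N(x)\le\frac{P(R_N(C)>x)}{1-\Phi(x)}\le Ee^{-(x-\sqrt d)_+b_N}+K\Delta_N(x).\tag{2.9}$$

*In particular, under (A0) and (A1), the bound (1.2) holds with $K=K(p,\epsilon_0)$.*

*Proof.* Enlarge $\mathcal C$ so that it is closed under invertible affine maps; it remains a semialgebraic family. An invertible affine change of $Y$, with the corresponding change of $C$, preserves $R_N(C)$ and the law of $b_N$. So we may assume that $EY=0$, $\Sigma_0=I$ and $\epsilon_0I\preccurlyeq\Gamma\preccurlyeq KI$.

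Write $\alpha=1-\Phi(x)$, $L=x^2+\log N$ and $\Delta=\Delta_N(x)$. Then $1\le L\le N^{1/3}$ and $e^{-L}\le K\alpha\Delta$. Define

$$T=\sqrt N\,\Gamma^{-1/2}(S-\Sigma_0),\qquad T^0=\frac1{\sqrt N}\sum_{i=1}^N\Gamma^{-1/2}(Y_iY_i^T-\Sigma_0),\qquad B=\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}.$$

Below, $\pi$ and $U_\alpha$ refer to the set $\sqrt N\tilde C$. When $B$ is invertible, $R_N(C)>x$ means $\pi^B(T)<\alpha$.

Apply Lemma 2.5 to the monomials in $Y$ of degree at most four, and note that $L^2/N\le\sqrt{L/N}$. On an event $\mathcal E$ with $P(\mathcal E^c)\le Ke^{-L}$, all these empirical moments are within $K\sqrt{L/N}$ of their means. The operator $\hat\Gamma$ is a fixed polynomial in these moments, whose value at the means is $\Gamma$. Thus on $\mathcal E$,

$$\|B-I\|\le K\sqrt{L/N},\qquad|T|\le K\sqrt L,\qquad|T-T^0|\le KL/\sqrt N.\tag{2.10}$$

Put $\delta=K_1L/\sqrt N$ and $\eta=K_1\Delta$, with $K_1$ a large constant. By Lemma 2.3, on $\mathcal E$ there is a point $T'$ such that

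$$|T'-T^0|<\delta,\qquad e^{-\eta}\pi(T')\le\pi^B(T)\le e^\eta\pi(T').\tag{2.11}$$

We take $K_1$ so large that the error in Lemma 2.4 is at most $Ke^{-L}$. Set $\alpha_\pm=\alpha e^{\pm\eta}$. Since $\delta(1+x)\le K\Delta$ and $\Delta$ is small, Lemma 2.2 applies at the levels $\alpha_\pm$ with radius $2\delta$. Together with Lemma 2.1 it gives

$$\gamma\big((\partial U_{\alpha_\pm})^{2\delta}\big)+|\gamma(U_{\alpha_\pm})-\gamma(U_\alpha)|\le K\alpha\Delta.\tag{2.12}$$

On $\mathcal E$, the inequality $\pi^B(T)<\alpha$ implies $T^0\in U_{\alpha_+}^\delta$. By Lemma 2.4 and (2.12),

$$P(R_N(C)>x)\le\gamma(U_{\alpha_+}^{2\delta})+Ke^{-L}\le\gamma(U_\alpha)+K\alpha\Delta.$$

Conversely, let $A=\{z:\operatorname{dist}(z,U_{\alpha_-}^c)\ge2\delta\}$. On $\mathcal E$, if $T^0\in A^\delta$, then $T'\in U_{\alpha_-}$, and so $\pi^B(T)<\alpha$. Since $U_{\alpha_-}\setminus A\subset(\partial U_{\alpha_-})^{2\delta}$,

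$$P(R_N(C)>x)\ge\gamma(A)-Ke^{-L}\ge\gamma(U_\alpha)-K\alpha\Delta.$$

Now (2.9) follows from (2.5). $\square$

**Remark 2.1.** The term $x^3/\sqrt N$ in (1.2) cannot be improved. Take $p=n=1$, $A_1=c=1$ and $Y\sim\mathcal N(0,1)$. Then $R_N(\vartheta^*)=\sqrt N(1-S)/\hat\Gamma^{1/2}$ when $S<1$. The ratio $\hat\Gamma/S^2$ is independent of $S$ and equals $2+O_P(N^{-1/2})$. Let $x=aN^{1/6}$. On an event independent of $S$, of probability tending to one, $R_N(\vartheta^*)>x$ holds whenever $\sqrt{N/2}\,(1-S)$ exceeds a threshold $x-\sqrt2x^2/\sqrt N+o(1/x)$. Cramér's theorem for the chi-square law (Chapter VIII of [11]) then shows that the ratio in (1.2) has lower limit at least $\exp(2\sqrt2a^3/3)$. We do not know whether the logarithm in $\Delta_N$ is needed.

We next determine when the normal tail is exact. *Strict complementarity* means that there are an optimal $\mathbf x^*$ and $\Lambda_0\in\mathrm{Sol}(D)$ with $\operatorname{rank}(\Sigma_0+\mathcal A(\mathbf x^*))+\operatorname{rank}\Lambda_0=p$. Neither solution has to be unique.

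**Theorem 2.2.** *Fix a law of $Y$ satisfying (A0).*

*(1). Let $C$ be admissible and semialgebraic, with $\Sigma_0\in\partial C$. There is $\kappa\in(0,\infty]$, rational if finite, such that for every sequence $0\le x_N=o(N^{1/6})$,*

$$\frac{P(R_N(C)>x_N)}{1-\Phi(x_N)}\to1\quad\text{if and only if}\quad x_N=o(N^\kappa).$$

*For $\kappa=\infty$ the condition is void. In particular, (1.3) holds under (A1).*

*(2). Suppose that (A1) and strict complementarity hold. Then $\kappa\ge1/2$. For $x\ge0$ with $\Delta_N(x)\le1/K$,*

$$\left|\frac{P(R_N(\vartheta^*)>x)}{1-\Phi(x)}-1\right|\le K\Delta_N(x),\tag{2.13}$$

*where $K$ may now depend on the program and on the law of $Y$.*

*(3). For each $k\ge1$ there is a program satisfying (A1), with $p=2k$ and $\Sigma_0$ positive definite, such that $\kappa\le1/(2^{k+1}-2)$ for every law with covariance $\Sigma_0$ that satisfies (A0).*

*Proof.* (1). For $0<h\le1$ put $b(h,z)=b_{\tilde C/h}(z)$, so that $b_N=b(N^{-1/2},G)$. As $h\downarrow0$, the sets $\tilde C/h$ increase, and the closure of their union is the tangent cone $\mathcal T$. By Dini's theorem,

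$$\operatorname{dist}(\cdot,\tilde C/h)\to\operatorname{dist}(\cdot,\mathcal T)\quad\text{uniformly on bounded sets.}\tag{2.14}$$

Since $0\in\partial\tilde C$, a nearest boundary point $y$ of $z$ satisfies $|y|\le2|z|$. If $u$ is an outer unit normal at $y$, then $\langle y,u\rangle\le\operatorname{dist}(2y,\tilde C/h)$. As $2y\in\mathcal T$, (2.14) shows that $b(h,z)\to0$ for every $z$.

The function $b$ is semialgebraic. So the graph of $b(\cdot,z)$ lies in a plane algebraic curve whose degree is bounded independently of $z$. By the Newton–Puiseux theorem, either $b(h,z)=0$ for all small $h$, in which case we put $a(z)=\infty$, or

$$b(h,z)\sim g(z)h^{a(z)},\qquad g(z)>0.$$

In the second case $a(z)$ is positive and is determined by an edge of the Newton polygon. It therefore belongs to a finite set of rational numbers. Let $2\kappa$ be the least value that $a(G)$ takes with positive probability.

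If $x_N=o(N^\kappa)$, then $(1+x_N)b_N\to0$ almost surely, and both bounds in (2.9) tend to one. Otherwise $x_N\ge\epsilon N^\kappa$ along a subsequence, for some $\epsilon>0$. Along it, $\liminf(x_N-\sqrt d)b_N\ge\epsilon g(G)>0$ on the event $\{a(G)=2\kappa\}$. By Fatou's lemma, the upper bound in (2.9) then has upper limit less than one.

(2). It suffices to prove

$$b(h,z)\le Kh|z|^2.\tag{2.15}$$

Indeed, this gives $\kappa\ge1/2$, and the expectation on the left of (2.9) is then at least $1-K(1+x)/\sqrt N$.

Let $y$ be the nearest boundary point of $z$, and put $\Sigma=\Sigma_0+h\Gamma^{1/2}y$. If $\Sigma$ lies outside a fixed neighborhood of $\Sigma_0$, then $b\le|y|\le Kh|y|^2$, as required.

Near $\Sigma_0$, the support function $\vartheta$ is finite, and its subgradients are bounded and bounded away from zero. By Corollary 23.7.1 in [12], an outer normal to $C_{\vartheta^*}$ at $\Sigma$ is a positive multiple of $-\Lambda$, where $\Lambda\in D$, $-\Lambda\bullet\Sigma=\vartheta^*$ and $1/K\le|\Lambda|\le K$. Put $\Upsilon=\Sigma_0+\mathcal A(\mathbf x^*)$ and

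$$e=-\Lambda\bullet(\Sigma-\Sigma_0)=\Lambda\bullet\Upsilon\ge0.$$

Then $b(h,z)\le Ke/h$. Every $\Lambda_1\in\mathrm{Sol}(D)$ satisfies $\Lambda_1\bullet(\Sigma-\Sigma_0)\ge0$, because $\vartheta(\Sigma)=\vartheta^*$. Hence

$$e\le\operatorname{dist}(\Lambda,\mathrm{Sol}(D))\,|\Sigma-\Sigma_0|.\tag{2.16}$$

We claim that $\operatorname{dist}(\Lambda,\mathrm{Sol}(D))\le K\sqrt e$. This is a case of Sturm's error bound ([15]), and has a short proof. Let $Q$ be the orthogonal projection onto $\ker\Upsilon$. Since $\Lambda\succcurlyeq0$ is bounded, $|\Lambda-Q\Lambda Q|\le K\sqrt e$. The linear system $H=QHQ$, $H\bullet A_i=c_i$ is solved by $\Lambda_0$. So it has a solution $\Lambda'$ within $K\sqrt e$ of $Q\Lambda Q$. By strict complementarity, $\Lambda_0$ is positive definite on $\ker\Upsilon$. For a large constant $K_2$, it follows that

$$\frac{\Lambda'+K_2\sqrt e\,\Lambda_0}{1+K_2\sqrt e}\in\mathrm{Sol}(D),$$

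which proves the claim. Now (2.16) gives $e\le K|\Sigma-\Sigma_0|^2\le Kh^2|z|^2$, and (2.15) follows.

(3). Choose $\mathcal A$ and $c$ so that $D$ consists of the positive semidefinite block diagonal matrices with blocks

$$\begin{pmatrix}1&w_j\\w_j&w_{j+1}\end{pmatrix},\qquad j=1,\dots,k.$$

Let $\Sigma_0$ be block diagonal, with first block $I_2$ and all other blocks $\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$. Then $\Lambda\bullet\Sigma_0=k+w_{k+1}$ on $D$. Let $\Lambda(w)\in D$ be given by $w_j=w^{2^{j-1}}$, and put

$$m=2^k,\qquad u(w)=-\Gamma^{1/2}\Lambda(w)/|\Gamma^{1/2}\Lambda(w)|.$$

We have $\mathrm{Sol}(D)=\{\Lambda(0)\}$, so $\mathcal T=\{z:\langle u(0),z\rangle\le0\}$. The vector $u'(0)$ is nonzero and orthogonal to $u(0)$.

Fix $z$ in the open set where $\langle u(0),z\rangle>0$ and $\langle u'(0),z\rangle>0$. Let $r(h)=\operatorname{dist}(z,\tilde C/h)$, so that $r(0+)=\langle u(0),z\rangle$. For small $w>0$, the set $\tilde C/h$ lies in $\{\langle u(w),\cdot\rangle\le Kw^m/h\}$. Taking $w=\epsilon h^{1/(m-1)}$ with $\epsilon$ small gives, for some $\epsilon'>0$ and all small $h$,

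$$r(h)-r(0+)\ge\epsilon'h^{1/(m-1)}.$$

On the other hand, doubling the supporting half-space at the projection of $z$ shows that $r(h/2)\ge r(h)-b(h,z)$. Thus

$$r(h)-r(0+)\le\sum_{i\ge0}b(2^{-i}h,z).$$

The two bounds force $a(z)\le1/(m-1)$ on a set of positive measure. $\square$

### 2.3 Confidence limits

For $\rho\in\mathbb R$ and $x\ge0$, define

$$\hat\sigma(\Lambda)^2=\Lambda\bullet\hat\Gamma\Lambda,\qquad\ell_N(\rho)=\sup_{\Lambda\in D}\Big\{-\Lambda\bullet S+\frac{\rho\,\hat\sigma(\Lambda)}{\sqrt N}\Big\},$$

$$\underline\vartheta_N=\inf\{t:R_N(t)\le x\},\qquad\overline\vartheta_N=\ell_N(x).$$

These limits are uniformly valid, and at smooth points they agree with the usual normal limits.

**Theorem 2.3.** *Let (A0) and (A1) hold.*

*(1). There is $K=K(p,\epsilon_0)$ such that, if $N\ge3$ and $\Delta_N(x)\le1/K$, then*

$$\max\{P(\vartheta^*<\underline\vartheta_N),\ P(\vartheta^*>\overline\vartheta_N)\}\le(1-\Phi(x))(1+K\Delta_N(x)).$$

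*(2). If $\hat\Gamma$ is nonsingular, then $\ell_N(-\bar x)\le\underline\vartheta_N\le\ell_N(-x)$.*

*(3). Suppose that $\vartheta$ is twice continuously differentiable near $\Sigma_0$, and let $\hat\Lambda$ be the dual solution at $S$. For fixed $x$, almost surely,*

$$\underline\vartheta_N=\hat\vartheta_N-\frac{x\hat\sigma(\hat\Lambda)}{\sqrt N}+O\Big(\frac1N\Big),\qquad\overline\vartheta_N=\hat\vartheta_N+\frac{x\hat\sigma(\hat\Lambda)}{\sqrt N}+O\Big(\frac1N\Big).$$

*Proof.* (1). The inequality $\vartheta^*<\underline\vartheta_N$ implies $R_N(\vartheta^*)>x$, so Theorem 2.1 applies. For the other limit, use the notation of its proof. Take $\Lambda_0\in\mathrm{Sol}(D)$, and let $v$ be the unit vector along $\Gamma^{1/2}\Lambda_0$. If $\vartheta^*>\ell_N(x)$, then $\langle v,T\rangle>x\langle v,Bv\rangle^{1/2}$. On $\mathcal E$ this implies $\langle v,T^0\rangle>x-K\delta$, by (2.10). Lemma 2.4 bounds the probability by

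$$1-\Phi(x-K\delta)+Ke^{-L}\le\alpha(1+K\Delta).$$

(2). For $\rho\ge0$, the number $\ell_N(\rho)$ is the supremum of $\vartheta$ on $\{|\Sigma-S|_N\le\rho\}$. By the minimax theorem, $\ell_N(-\rho)$ is its minimum there. So the distance $r_N(t)$ from $S$ to $C_t$ in the norm $|\cdot|_N$ satisfies

$$r_N(t)\le\rho\quad\text{if and only if}\quad t\ge\ell_N(-\rho).\tag{2.17}$$

The assertion follows from (2.3).

(3). Almost surely $S\to\Sigma_0$ and $\hat\Gamma\to\Gamma$. Consider the values of $t$ with $0<r_N(t)\le\bar x$. For large $N$, the projection of $S$ onto $C_t$ lies well inside a fixed neighborhood of $\Sigma_0$ on which $\vartheta$ has bounded Hessian and gradient bounded away from zero. Hence the projection is differentiable at $S$. By Taylor's formula, $\tau_S\ge\sqrt N/K$ in the norm $|\cdot|_N$.

Since all factors in (2.1) are positive on $(-\tau_S,\infty)$,

$$q_S(s)/q_S(0)=\prod_i(1+\beta_is),\qquad0\le\beta_i\le K/\sqrt N.$$

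Therefore $\pi_{C_t}(S)=1-\Phi(r_N(t))+O(N^{-1/2})$, uniformly in these $t$. By (2.3) and (2.17),

$$\ell_N(-x-K/\sqrt N)\le\underline\vartheta_N\le\ell_N(-x).$$

Finally, Taylor's formula gives $\ell_N(\rho)=\hat\vartheta_N+\rho\hat\sigma(\hat\Lambda)/\sqrt N+O(1/N)$ for bounded $\rho$. $\square$

**Remark 2.2.** (1). The smoothness in Theorem 2.3(3) holds under the regularity conditions of [8], since the optimality system then has a nonsingular Jacobian (see [1], [2]).

(2). The exactness in Theorem 2.2 concerns the confidence set $\{t:R_N(t)\le x\}$. Since $R_N(t)$ need not be monotone in $t$, the lower endpoint of this set may be conservative at nonsmooth points. So may $\overline\vartheta_N$.

(3). The projection is a convex problem, but we make no claim that $\tau_S$ or $\overline\vartheta_N$ can be computed in polynomial time. Replacing $\tau_S$ by any nonnegative lower bound preserves (1.2), and increases $\pi_C(S)$ by a factor of at most two.

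### 2.4 A law of the iterated logarithm

**Theorem 2.4.** *Let (A0) and (A1) hold. Then*

$$\limsup_{N\to\infty}\frac{R_N(\vartheta^*)}{\sqrt{2\log\log N}}=1\quad a.s.$$

*Proof.* Put $a_N=\sqrt{2\log\log N}$ and $r_N=r_N(\vartheta^*)$. Almost surely $B\to I$ and $T-T^0\to0$. By the law of the iterated logarithm in $\mathbb R^d$, the sequence $T/a_N$ is bounded, and its cluster set is the closed unit ball. By (2.14) with $h=a_N/\sqrt N$,

$$r_N/a_N=\operatorname{dist}(T/a_N,\mathcal T)+o(1).$$

The convex cone $\mathcal T$ is not the whole space, so the maximum of $\operatorname{dist}(\cdot,\mathcal T)$ on the unit ball is one. By (2.3) and (2.4), $R_N(\vartheta^*)\le r_N$ for large $N$, and $R_N(\vartheta^*)\ge r_N-2\sqrt d$ whenever $r_N\ge2\sqrt d$. The result follows. $\square$

## 3 Factor analysis

Minimum Trace Factor Analysis (MTFA) is the program

$$\min_{\mathbf x\in\mathbb R^p}\mathbf 1^T\mathbf x\quad\text{subject to }\Sigma_0+\operatorname{diag}(\mathbf x)\succcurlyeq0.\tag{3.1}$$

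Here $D$ is the set of correlation matrices, so (A1) always holds.

Consider a factor model $\Sigma_0=FF^T+\Psi$, where $F$ has rank $k$ and $\Psi$ is diagonal. Suppose that

$$\text{some correlation matrix }\Lambda_0\text{ has kernel equal to the range of }F.\tag{3.2}$$

Then $\mathbf x^*=-(\Psi_{11},\dots,\Psi_{pp})^T$ and $\Lambda_0$ form a strictly complementary optimal pair. The set $\mathrm{Sol}(D)$ contains a relative neighborhood of $\Lambda_0$ in the affine space $\{\Lambda:\Lambda F=0,\ \Lambda_{ii}=1\}$. Hence

$$\dim\mathrm{Sol}(D)\ge(p-k)(p-k+1)/2-p.$$

This is positive whenever $k$ is below the Ledermann bound. Nondegeneracy then fails, and the Cramér-type theorem of [8] does not apply. The simplest example is $F=\mathbf 1$ with $p\ge4$, for which $\Lambda_0=(pI-\mathbf 1\mathbf 1^T)/(p-1)$.

We also treat the greatest lower bound to reliability of Jackson and Agunwamba ([9]),

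$$\varrho^*=1-\frac{\psi(\Sigma_0)}{\mathbf 1^T\Sigma_0\mathbf 1},\qquad\psi(\Sigma)=\max\{\operatorname{tr}\Psi:\Psi\text{ diagonal},\ 0\preccurlyeq\Psi\preccurlyeq\Sigma\}.$$

For this purpose put $C_t^{\rm glb}=\{\Sigma\succcurlyeq0:\psi(\Sigma)\ge(1-t)\mathbf 1^T\Sigma\mathbf 1\}$.

**Theorem 3.1.** *Let (A0) hold.*

*(1). For the MTFA problem (3.1), the statements (1.2) and (1.3) and Theorems 2.3 and 2.4 apply at every $\Sigma_0$. In a factor model satisfying (3.2), the estimate (2.13) holds.*

*(2). If $0<\varrho^*<1$, then (1.2) and (1.3) hold with $R_N(C^{\rm glb}_{\varrho^*})$ in place of $R_N(\vartheta^*)$. The constant in (1.2) again depends only on $p$ and $\epsilon_0$.*

*Proof.* Part (1) follows from the preceding discussion and Section 2.

For (2), the sets $C_t^{\rm glb}$, $0<t<1$, form a semialgebraic family of closed convex cones. The function $f_t(\Sigma)=\psi(\Sigma)-(1-t)\mathbf 1^T\Sigma\mathbf 1$ is concave on the positive semidefinite cone, and $f_t(I)=tp>0$. So these sets are admissible. For $t=\varrho^*$ we have $f_t(\Sigma_0)=0$, and concavity gives $f_t(\Sigma_0+\epsilon(\Sigma_0-I))<0$ for small $\epsilon>0$. Thus $\Sigma_0\in\partial C^{\rm glb}_{\varrho^*}$, and Theorems 2.1 and 2.2(1) apply. $\square$

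## A Properties of the metric projection and of definable sets

### A.1 Differentiability of the projection

Let $C$ be admissible. For positive definite $B$, let $\Pi^B$ be the projection onto $C$ in the inner product $\langle\cdot,B^{-1}\cdot\rangle$.

**Proposition A.1.** *Let $z\notin C$, with $y,r,u$ as in Section 2.*

*(1). If $\Pi$ has a derivative $J$ at $z$, then $J$ is symmetric, $0\preccurlyeq J\preccurlyeq I$ and $Ju=0$. Each factor in (2.1) is positive for $s>-\tau_z$.*

*(2). $\Pi$ is differentiable at $z$ if and only if $\Pi^B$ is differentiable at $y+B(z-y)$. In that case, let $r^B$ and $q^B$ be the distance and the polynomial (2.1) at the latter point, in the new metric. In an orthonormal eigenbasis of $J$, with $j_d=0$, the polynomial $q^B(s)$ is a positive multiple of*

$$\sum_{\emptyset\neq\mathcal I\subset\{1,\dots,d\}}\Big(\frac s{r^B}\Big)^{|\mathcal I|-1}\det(B_{\mathcal I\mathcal I})\prod_{i\in\mathcal I}(1-j_i)\prod_{i\notin\mathcal I}j_i.\tag{A.1}$$

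*In particular, differentiability and the measure $\nu_z$ are constant along each ray $\{y+su:s>0\}$.*

*Proof.* (1). The map $\Pi$ is the gradient of a convex function, is 1-Lipschitz, and is constant along the ray. This gives the assertions on $J$.

Suppose that $\mathbb B(y-\sigma u,\sigma)\subset C$. Then $|z'-y+\sigma u|-\sigma-\operatorname{dist}(z',C)$ is nonnegative for $z'$ near $z$, and vanishes at $z$. Its Hessian on $u^\perp$ is $I/(r+\sigma)-(I-J)/r$, and must be positive semidefinite. This says that $j_i-(1-j_i)\sigma/r\ge0$. Each factor is either identically one or strictly increasing, so it is positive for $s>-\tau_z$.

(2). By the normal cone characterization of projections, $H=\Pi+B(I-\Pi)$ satisfies $\Pi^B\circ H=\Pi$ and has inverse $\Pi^B+B^{-1}(I-\Pi^B)$. So $H$ is bi-Lipschitz. If a bi-Lipschitz bijection of $\mathbb R^d$ is differentiable at a point, its inverse is differentiable at the image. This gives the equivalence, and the derivative of $\Pi^B$ is $J^B=J(J+B(I-J))^{-1}$. With $\lambda=s/r^B$,

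$$\lambda q^B(s)=\det(J^B+\lambda(I-J^B))=\frac{\det(J+\lambda B(I-J))}{\det(J+B(I-J))}.$$

Expansion in principal minors gives (A.1). The last assertion is the case where $B$ is a multiple of $I$. $\square$

### A.2 Definable sets

By Wilkie's theorem ([17]), there is an o-minimal structure containing the semialgebraic sets and the graphs of the Pfaffian functions $\varphi$ and $\Phi$. *Definable* refers to this structure.

In a semialgebraic family of admissible sets, $r$, $\tau_z$ and the coefficients of $q_z$ are semialgebraic functions of $z$ and the parameters. Integration by parts expresses (2.2) through these quantities, $\varphi$ and $\Phi$. Hence the sets $U_\alpha$ form a definable family. A definable set with empty interior has dimension less than $d$, and so is null.

**Proposition A.2** (see Chapters 3, 4 and 6 of [6], and Chapter 5 of [18]). *Let $(A_\theta)$ be a definable family of subsets of $\mathbb R^d$.*

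*(1). There is $K$ such that $\mathcal H^k(A_\theta\cap\mathbb B(0,\rho))\le K\rho^k$ for all $\rho>0$ and all $\theta$ with $\dim A_\theta\le k$.*

*(2). For each $\mathcal I\subset\{1,\dots,d\}$ there is a definable family $V_{\mathcal I,\theta}\subset A_\theta$, of dimension at most $|\mathcal I|$, that meets every connected component of every section $A_\theta\cap\{z_{\mathcal I}=a\}$.*

Part (1) is the Cauchy–Crofton formula combined with uniform finiteness. For part (2), take a cell decomposition with the coordinates $(\theta,z_{\mathcal I})$ first. The fibers of each cell are connected, and definable choice selects one point in each.
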